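# Teaching a Black Box Learner That Cannot Represent the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

By interacting with a black box Learner, a Teacher can come within a factor $O(\log m\log n)$ of a Teacher that knows the Learner's class, provided the class contains the target. Here $m$ is the number of examples and $n$ the number of hypotheses. For classes whose best hypothesis makes $k\ge1$ errors, [Cicalese et al., ICML 2020] proved a similar guarantee, but relative to the *$k$-extended teaching set*. We show that this benchmark cannot be replaced by the number $t$ of examples that suffice for an informed Teacher.

Our results are for minimum-error Learners, in the worst case over classes, and for Teachers that are told $t$, $k$ and $n$. Let $B=\binom{t+k}{k}$. A Teacher that sends fewer than $m-t-k-1$ examples succeeds with probability at most $1/B$, while $\mathrm{poly}(t,k,1/\varepsilon)\log m\log n$ examples achieve $(1-\varepsilon)/B$. If examples can be withdrawn, constant success probability with small samples takes $B$ rounds, up to a factor $\mathrm{poly}(t,k)\log m$. If instead examples can be repeated, consider the least $f(t,k)$ for which $f(t,k)(\log m\log n)^2$ copies give success probability $1/2$. It is polynomial in $t$ for $k\le2$, equals $t^{\Theta(t^{k-2})}$ for each fixed $k\ge3$, and is doubly exponential for $k=t$.

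## 1 Introduction

In Machine Teaching, a Teacher who knows the correct labels looks for a small training set that leads a Learner to a good hypothesis. The original models [8, 13] let the Teacher inspect the Learner's hypothesis class. Dasgupta, Hsu, Poulis and Zhu [5] showed that interaction can replace this knowledge. When the class contains the target, watching the Learner's hypotheses is enough to match an informed Teacher up to a factor $O(\log m\log n)$.

A single noisy label can put the target outside the class. Cicalese, Filho, Laber and Molinaro [4] therefore studied the *non-realizable case*, where the best hypothesis makes $k$ errors. Their Teacher reaches such a hypothesis with high probability using $O(\mathcal{TS}_k\log m\log(m+n))$ examples [4, Theorem 4]. Here $\mathcal{TS}_k$ is the size of the smallest set on which every suboptimal hypothesis makes at least $k+1$ errors.

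An informed Teacher may need far fewer than $\mathcal{TS}_k$ examples. It can avoid the $k$ errors of the best hypothesis, and then it only has to refute each suboptimal hypothesis once. Here we ask whether a black box Teacher can compete with this true optimum, as it does when $k=0$. The answer is negative already for $k=1$. We determine the best possible success probability, and then the cost of recovering from a bad choice of examples.

### 1.1 Notation and Model

Let $\mathcal X$ be a set of $m\ge2$ examples. A hypothesis assigns a label to each example.

**Teacher:** knows the target labelling $h^*$ and may be randomized.

**Learner:** has a class $\mathcal H$ of $n\ge2$ hypotheses, fixed in advance and hidden from the Teacher. In each round it returns a hypothesis of $\mathcal H$ with the fewest errors on the current sample. A *worst-case* Learner breaks ties arbitrarily.

In the *basic protocol*, which is that of [4], the sample is the set of correctly labelled examples sent so far. Section 3 treats two more permissive protocols.

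We write $wrong(h)$ for the set of examples where $h$ differs from $h^*$. A set of examples *covers* $h$ if it meets $wrong(h)$. Let $k=\min_{h\in\mathcal H}|wrong(h)|\ge1$. A hypothesis is *optimal* if it has $k$ errors and *bad* otherwise. For a weight function $w$ we write $w(A)=\sum_{e\in A}w(e)$.

The cost of an informed Teacher, $\mathrm{OPT}$, is the size of the smallest set on which all minimum-error hypotheses are optimal. Clearly $\mathrm{OPT}\le\mathcal{TS}_k$.

**Proposition 1.** *$\mathrm{OPT}\le t$ if and only if there are an optimal hypothesis, with error set $K$, and a set $T$ of at most $t$ examples, disjoint from $K$, that covers every bad hypothesis.*

*Proof.* On such a set $T$, an optimal hypothesis makes no error and every bad one makes some. Conversely, let $S$ attain $\mathrm{OPT}$ and let $K$ be the error set of a minimizer on $S$. Every bad hypothesis has more than $|K\cap S|$ errors on $S$, so $T=S\setminus K$ covers it. □

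For $t\ge1$, a *$(t,k)$-class* is a class whose best hypothesis has $k$ errors and for which $\mathrm{OPT}\le t$. Throughout,
$$B=\binom{t+k}{k}.$$
The Teacher is told $t$, $k$ and $n$. It *succeeds* if the Learner returns an optimal hypothesis in some round. Knowing $k$, it recognizes this event and stops.

In [4], $\mathcal{TS}_k$ is described as a lower bound on the cost of teaching. This is true for a Teacher that is not told $k$ and must be certain that the Learner's current hypothesis is optimal. Such a Teacher has to send all $k$ errors of that hypothesis, since otherwise the class might contain a copy with one error corrected. If ties favour bad hypotheses, each of those must then have $k+1$ errors in the sample. Revealing $k$ removes the need for a certificate, so our lower bounds are about *reaching* an optimal hypothesis.

### 1.2 Contributions and Related Work

Our first contribution is a sharp threshold for the basic protocol. No Teacher can guarantee success probability above $1/B$ without sending almost the whole dataset, even when $\log n=O(t+k+\log m)$ (Theorem 1). For $t=k=1$, one example suffices for an informed Teacher, while a black box Teacher needs $m-3$ with probability at least $1/2$. On the other hand, probability $(1-\varepsilon)/B$ is attainable with $\mathrm{poly}(t,k,1/\varepsilon)\log m\log n$ examples (Theorem 2). Known lower bounds for online set cover [10, 11], and the one derived from [10] in [4, Appendix D], concern the factor $\log m\log n$. The gap here is linear in $m$ and needs no complexity assumption.

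The difficulty persists if we only ask for small error. In the worst case, with probability at least $1-1/B$, interaction saves at most a constant factor over random sampling (Corollary 1). A comparison of this kind was made in [5] for Teachers that do *not* interact. The threshold also persists for Learners that return random minimizers (Theorem 5), although such Learners admit better bounds in the realizable case [4, Theorem 7].

We then let the Teacher undo its choices. If it can withdraw examples, it needs about $B$ rounds of small samples (Theorem 3). If it can only outvote earlier examples by repeating new ones, the cost becomes exponential in $B/\mathrm{poly}(t,k)$ (Theorem 4). We determine the order of the exponent for every fixed $k\ge3$, and show that the cost is polynomial in $t$ for $k\le2$ (Corollary 2).

When the class is known, the non-realizable case can be handled by taking the best hypothesis as the target, as noted in [6]. Our results show that knowing the class is essential to this reduction. For black box Learners, [7] observes that favouring misclassified examples can bias training, and mixes them with random examples.

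Several tools come from earlier work. The covering routine in Section 2.2 is a variant of the algorithm of [1], used for teaching in [4, 5]. The number $B$ is that of Bollobás's set-pair inequality [2], and the random ordering in Theorem 2 follows its permutation proof [9]. Lemma 3 is an instance of random separation [3].

## 2 Teaching with a Worst-case Learner

### 2.1 The Lower Bound

**Theorem 1.** *Consider the basic protocol with $t,k\ge1$ and $m\ge t+k+2$. For every Teacher there are a binary $(t,k)$-class with $n\le2^{t+k}m^2$ and a Learner with a fixed tie-breaking order for which the probability of succeeding with fewer than $m-t-k-1$ examples is at most $1/B$.*

The idea is to make the $t$ useful examples indistinguishable from the $k$ harmful ones. We give the construction in a general form, since it is reused in Section 3.

**The hard classes.** Take binary labels and identify each hypothesis with its error set. Split $\mathcal X$ into $U$ and $V$, with $|U|=t+k$. The construction has two ingredients.

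- A nonempty family $\mathcal C$ of $k$-subsets of $U$, called *codewords*. A set $A\subseteq U$ is *free* if $|A|\ge k-1$ and no codeword contains $A$.
- A nonempty family $\mathcal J$ of subsets of $V$, each of size at least 2. Let $\tau$ be the size of the smallest set that meets all of them. Unless stated otherwise, $\mathcal J$ consists of all pairs in $V$, so $\tau=m-t-k-1$.

For $K\in\mathcal C$, define
$$\mathcal F=\{A\cup J: A\text{ is free or a codeword},\ J\in\mathcal J\},\qquad \mathcal H_K=\{K\}\cup\{A\cup J\in\mathcal F:A\ne K\}.$$
Every member of $\mathcal H_K$ other than $K$ has more than $k$ errors and is covered by $U\setminus K$. Thus $\mathcal H_K$ is a $(t,k)$-class. Its size does not depend on $K$ and is at most $2^{t+k}|\mathcal J|$.

Fix an order on $\mathcal F$ in which the hypotheses with $A$ free come first. The Learner $\mathcal L_K$ has class $\mathcal H_K$ and breaks ties by this order, with $K$ placed last. The reference Learner $\mathcal L_0$ has class $\mathcal F$ and uses the same order. A sample *exposes* the codeword $K$ if $\mathcal L_0$ answers it with a hypothesis of the form $K\cup J$. When we run a Teacher against $\mathcal L_0$, we give it the same parameters as against $\mathcal L_K$.

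**Lemma 1.** *Suppose a sample has fewer than $\tau$ distinct examples and does not expose $K$. Then $\mathcal L_K$ and $\mathcal L_0$ give the same answer. This holds even if the sample has repetitions or false labels.*

*Proof.* Some $J_0\in\mathcal J$ avoids the sample, so $K$ and $K\cup J_0\in\mathcal F$ make the same number of errors on it. Hence the answer of $\mathcal L_0$ is the first minimizer in $\mathcal F\cup\{K\}$. It belongs to the subfamily $\mathcal H_K$, so it is also the first minimizer there. □

*Proof of Theorem 1.* Let $\mathcal C$ contain all $B$ of the $k$-subsets of $U$. The free sets are then those with more than $k$ elements. For a sample $S$ with $|S|<\tau$, put $R=U\setminus S$ and choose $J_0\in\mathcal J$ disjoint from $S$.

We claim that $\mathcal L_K$ can return $K$ only if $R=K$. Since $K$ loses ties, it suffices to find another hypothesis that does at least as well when $R\ne K$.

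*Case 1.* $|R|\ge k$. Then $R\cup J_0\in\mathcal H_K$ makes no error on $S$.

*Case 2.* $|R|<k$. At least $t+1\ge2$ codewords contain $R$, so some codeword $A\ne K$ does. The hypothesis $A\cup J_0$ makes $k-|R|\le|K\cap S|$ errors on $S$.

Now fix the Teacher's random choices. While $|R|>k$ and $|S|<\tau$, no codeword is exposed, because $R$ is free and $R\cup J_0$ makes no error. By Lemma 1, the first sample with $|R|\le k$ or $|S|\ge\tau$, if there is one, is the same for all $K$.

The set $R$ only shrinks. By the claim, success with fewer than $\tau$ examples therefore requires $R=K$ at that very sample. This holds for at most one $K$. Averaging over the Teacher's random choices, some $K$ has success probability at most $1/B$. □

In these classes $\mathcal{TS}_k\ge\tau$: to give $k+1$ errors to $A\cup J$, for a codeword $A\ne K$, a set must meet $J$. So Theorem 1 is consistent with [4, Theorem 4].

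**Approximate teaching.** The proof works for any $\mathcal J$, with $\tau$ in place of $m-t-k-1$. We can therefore make every bad hypothesis very inaccurate.

**Corollary 1.** *Let $g\ge1$ and $d\ge t+k+\log_2g$ be integers, and let $\varepsilon=1/(4g)$. For infinitely many $m$ and every Teacher in the basic protocol, there are a $(t,k)$-class with $n\le8^d$ and a Learner with the following property. With probability at least $1-1/B$, every hypothesis returned before $d/(4\varepsilon)$ examples are sent has at least $\varepsilon m$ errors.*

*Proof.* For any $s\ge1$, let $V$ consist of $g$ groups, each made of $2d$ blocks of $s$ examples. Let $\mathcal J$ contain all unions of $d$ blocks from a single group. Then $\tau=g(d+1)>d/(4\varepsilon)$ and $n\le2^{t+k}g4^d\le8^d$. Since $m=t+k+2gds\le4gds$, every bad hypothesis has at least $ds\ge\varepsilon m$ errors. □

For comparison, take any class with $n\le8^d$ and $k\le\varepsilon m/4$. By Chernoff and union bounds, $O(d/\varepsilon)$ random examples lead to fewer than $\varepsilon m$ errors with high probability.

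### 2.2 A Teacher That Matches the Threshold

**Theorem 2.** *Consider the basic protocol and let $\varepsilon\in(0,1)$. There is a Teacher that always sends $O\big(\varepsilon^{-1}t(t+k)\log m\log(n/\varepsilon)\big)$ examples and succeeds with probability at least $(1-\varepsilon)/B$ against every worst-case Learner with a $(t,k)$-class.*

In all upper bounds, $T$ and $K$ denote a fixed pair from Proposition 1. We assume $T\ne\emptyset$, since otherwise every hypothesis is optimal. Our Teachers use the routine in Figure 1, which draws examples only from a permitted set $Y$.

> **Routine Cover($Y$)**, with failure parameter $\delta\in(0,1)$
>
> Let $I=\lceil t\log_2(4m)\rceil$ and $L=\lceil2\ln(n/\delta)\rceil$. Set $w(e)=\frac1{2m}$ for $e\in Y$ and $w(e)=0$ otherwise.
>
> When called with a hypothesis $h$:
> 1. If $w(wrong(h))\ge1$, or this is call number $I+1$, **halt**.
> 2. Repeat $L$ times, independently: draw at most one example, choosing $e\in wrong(h)$ with probability $w(e)$.
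> 3. Double the weights of the examples in $wrong(h)$.

Figure 1: Covering within a permitted set

A copy of Cover halts by call $I+1$ and draws at most $Q:=IL$ examples. The next lemma is essentially [4, Theorem 1]. We prove the form we need.

**Lemma 2.** *Suppose $T\subseteq Y$. Suppose also that each call to a copy of* Cover($Y$) *is made with a bad hypothesis of $\mathcal H$, chosen adaptively, that is not covered by the earlier draws of this copy. Then the copy halts with probability at most $\delta$.*

*Proof.* Each non-halting call doubles the weight of an element of $T$. Weights stay below 2, so each element of $T$ is doubled fewer than $\log_2(4m)$ times. Hence call $I+1$ is never reached.

Fix a bad hypothesis $h$. Let $\Delta_i$ be the increase of $w(wrong(h))$ in call $i$. Given the history and the input of that call, each of its draws covers $h$ with probability $\Delta_i$. Since $(1-\Delta_i)^L\exp(L\Delta_i)\le1$, the sequence
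$$\mathbf 1[\text{no draw in calls }1,\dots,i\text{ covers }h]\cdot\exp\big(L(\Delta_1+\dots+\Delta_i)\big)$$
is a non-negative supermartingale that starts at 1.

If the copy halts on $h$, then $h$ is uncovered and its weight has grown from at most $1/2$ to at least 1. The supermartingale has then reached $\exp(L/2)\ge n/\delta$, which happens with probability at most $\delta/n$. A union bound over $h$ completes the proof. □

*Proof of Theorem 2.* Let $G=\lceil2(t+k)/\varepsilon\rceil$ and $\delta=\varepsilon/2$. Give each example an independent uniform rank in $[0,1]$, and let $Y_j$ be the set of examples of rank at most $j/G$.

In phase $j=1,\dots,G$, the Teacher starts a fresh copy of Cover($Y_j$). It passes the Learner's hypotheses to this copy and sends the examples drawn, until the copy halts. At most $GQ$ examples are sent in total.

With probability $1/\binom{|T|+k}{k}\ge1/B$, all of $T$ is ranked before all of $K$. The sorted ranks of $T\cup K$ are independent of this event. The gap between the $|T|$-th of them and the next exceeds $1/G$ with probability $(1-1/G)^{|T|+k}\ge1-\varepsilon/2$. When both events occur, some $Y_j$ contains $T$ and avoids $K$.

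Fix such ranks. No element of $K$ is sent up to the end of phase $j$, so every hypothesis returned until then is correct on the whole sample. Lemma 2 thus applies to phase $j$, and the Teacher succeeds by the end of that phase with probability at least $1-\delta$. The overall success probability is at least $(1-\varepsilon/2)^2/B\ge(1-\varepsilon)/B$. □

## 3 Other Interaction Models

The basic protocol effectively gives the Teacher one guess at separating $T$ from $K$. We now study two protocols that allow further guesses. Both upper bounds use the following estimate.

**Lemma 3.** *Let $0\le j<k$, and let $Y$ contain each example independently with probability $p=\frac{t+j}{t+k}$. Then*
$$\Pr\big(T\subseteq Y\text{ and }|K\cap Y|=j\big)\ \ge\ \frac{\binom{t+j}{j}}{B\sqrt{8k}}.$$

*Proof.* For integers $0<i<N$ we have $\binom Ni(i/N)^i(1-i/N)^{N-i}\ge1/\sqrt{8i}$ [12, Ch. 10, Lemma 7]. With $N=t+k$ and $i=k-j$, this shows that the probability is at least
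$$\binom kj p^{t+j}(1-p)^{k-j}\ \ge\ \frac{\binom kj}{\binom{t+k}{k-j}\sqrt{8k}}.$$
The lemma follows from the identity $B\binom kj=\binom{t+j}{j}\binom{t+k}{k-j}$. □

### 3.1 Withdrawing Examples

In the *withdrawal protocol*, each round has its own sample and earlier samples are ignored. The Teacher may also use false labels. This is the protocol of [4, Section 4].

**Theorem 3.** *Consider the withdrawal protocol with $t,k\ge1$.*

*(a) Let $m\ge t+k+2$. A Teacher that uses at most $r$ samples, each with fewer than $m-t-k-1$ distinct examples, succeeds with probability at most $r/B$ against some Learner with a binary $(t,k)$-class of size $n\le2^{t+k}m^2$.*

*(b) There is a Teacher that uses $O(B\sqrt k\,t\log m)$ correctly labelled samples, each of size $O(t\log m\log n)$, and succeeds with probability at least $1/2$ against every worst-case Learner with a $(t,k)$-class.*

*Proof.* For (a), use the classes of Theorem 1 and fix the Teacher's random choices. Run it against $\mathcal L_0$ for as long as it respects its budget. This run exposes at most $r$ codewords. For every other $K$, Lemma 1 shows that the run against $\mathcal L_K$ is identical, so it fails. Now average over $K$ and the random choices.

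For (b), make $\lceil2B\sqrt{8k}\rceil$ attempts. Each starts from an empty sample, draws a new $Y$ as in Lemma 3 with $j=0$, and runs Cover($Y$) with $\delta=1/4$. With probability at least $1-\exp(-2)$, some attempt has $T\subseteq Y$ and $K\cap Y=\emptyset$. By Lemma 2, the first such attempt succeeds with probability at least $3/4$. The product exceeds $1/2$. □

### 3.2 Repeating Examples

In the *repetition protocol*, the sample is the multiset of all correctly labelled examples sent so far. Both the Learner's errors and the Teacher's cost are counted with multiplicity.

**Theorem 4.** *Consider the repetition protocol with $t,k\ge1$.*

*(a) Let $k\ge3$ and $m\ge t+k+2$. Suppose a Teacher sends at most $q$ examples and succeeds with probability at least $1/2$ against every worst-case Learner with a binary $(t,k)$-class of size $n\le2^{t+k}m^2$. Then*
$$q\ \ge\ \min\{m-t-k-1,\ \Lambda-1\},\qquad\text{where }\Lambda=(kt)^{\frac{B}{96k^2t^2}-\frac12}.$$

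*(b) There is a Teacher that succeeds with probability at least $1/2$ against every worst-case Learner with a $(t,k)$-class. It sends $O(t^5)(\log m\log n)^2$ examples if $k\le2$, and $(kt)^{O(\sqrt k\,B/t^2)}(\log m\log n)^2$ examples if $k\ge3$.*

**Corollary 2.** *Let $f(t,k)$ be the least factor such that, in the repetition protocol, $f(t,k)(\log m\log n)^2$ examples suffice for success probability $1/2$ on all $(t,k)$-classes. As $t\to\infty$:*

- *$f(t,k)=O(t^5)$ for $k\le2$;*
- *$f(t,k)=t^{\Theta(t^{k-2})}$ for each fixed $k\ge3$;*
- *$f(t,t)=2^{4^t/t^{\Theta(1)}}$.*

*Proof.* Taking $m=\lceil\Lambda\rceil+t+k+1$ in part (a) gives $f(t,k)\ge(\Lambda-1)/O((t+k+\log\Lambda)^4)$. Combine this with part (b), using $B=\Theta(t^k)$ for fixed $k$ and $B=\Theta(4^t/\sqrt t)$ for $k=t$. □

**The lower bound.** We choose a sparse code, so that each codeword is surrounded by free sets of size $k-1$. To expose a codeword, the Teacher must make it lighter than all these smaller sets. Multiplicities never decrease, so exposing many codewords forces them to grow geometrically.

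Fix $k\ge3$ and let $D=\lfloor\sqrt{kt}\rfloor$. We write $K-a+u$ for $(K\setminus\{a\})\cup\{u\}$, and similarly for more elements. The next lemma is proved in Appendix A.

**Lemma 4.** *There is a family $\mathcal C$ of at least $DB/(12k^2t^2)$ codewords such that:*

*(i) every $(k-2)$-subset of $U$ lies in at most $D$ codewords;*

*(ii) for every $K\in\mathcal C$, every $u\in U\setminus K$ and all distinct $a,b,c\in K$, at least one of $K-a-b+u$ and $K-a-c+u$ is free.*

**Lemma 5.** *For this code, suppose a growing sequence of correctly labelled multisets of size at most $q$ exposes $s$ distinct codewords. Then*
$$s\le2D\left(1+\frac{\log(q+1)}{\log(D+1)}\right).$$

*Proof.* Assume $s\ge1$. List the codewords $K_1,\dots,K_s$ in order of first exposure, and let $w_i$ give the multiplicities when $K_i$ is first exposed. Let $a,b,c$ be the three heaviest elements of $K_i$ at that time, in non-increasing order. Put $x_i=w_i(a)$ and $y_i=w_i(c)$.

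The Learner $\mathcal L_0$ answered $K_i\cup J$ for some $J$, although $A\cup J$ precedes it for every free $A$. Hence $w_i(A)>w_i(K_i)$ for every free $A$. By property (ii),
$$w_i(u)>x_i+y_i\qquad\text{for all }u\in U\setminus K_i.\tag{1}$$

In particular, $K_i$ consists of the $k$ lightest elements of $U$. So $y_i$ is the $(k-2)$-th smallest multiplicity in $U$, and it is non-decreasing in $i$. Also, $K_{i+1}$ has an element outside $K_i$, so (1) gives
$$x_{i+1}>x_i+y_i.\tag{2}$$

Next we show that, whenever $i+D\le s$,
$$y_{i+D}\ge x_i+1.\tag{3}$$
Suppose not, and let $Z$ consist of the $k-2$ lightest elements of $K_{i+D}$ under $w_{i+D}$. For every $z\in Z$ and $i\le l\le i+D$ we have $w_l(z)\le y_{i+D}\le x_i\le x_l$. By (1), $Z\subseteq K_l$ for all these $D+1$ values of $l$. This contradicts property (i).

Whenever $i+2D\le s$, inequalities (2) and (3) give
$$x_{i+2D}+1\ \ge\ x_{i+D}+D\,y_{i+D}+1\ \ge\ (D+1)(x_i+1).$$
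Therefore $q+1\ge x_s+1\ge(D+1)^{\lfloor(s-1)/(2D)\rfloor}$. The lemma follows because $s\le2D\big(1+\lfloor(s-1)/(2D)\rfloor\big)$. □

*Proof of Theorem 4(a).* Assume $q<\tau=m-t-k-1$, and use the Learners $\mathcal L_K$ for the code of Lemma 4. Fix the Teacher's random choices and run it against $\mathcal L_0$, stopping before it exceeds $q$ examples. By Lemma 1, it can succeed against $\mathcal L_K$ only if this run exposes $K$.

Average over $K\in\mathcal C$ and the random choices. Lemmas 4 and 5, together with $D+1>\sqrt{kt}$, give
$$\frac12\ \le\ \frac{24k^2t^2}{B}\left(1+\frac{2\log(q+1)}{\log(kt)}\right).$$
Rearranging yields $q+1\ge\Lambda$. □

**The upper bound.** The Teacher could simulate the attempts of Theorem 3(b), using multiplicities large enough to outvote all earlier attempts. For fixed $k$, this gives an exponent of order $B$. To reach $B/t^2$, we design an attempt that tolerates *two* elements of $K$ in its permitted set (Figure 2).

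The attempt tries to cover each bad hypothesis twice. If the hypotheses covered only by $e$ resist a second cover, then $e$ is unlikely to be in $K$, and it gets a large multiplicity. A hypothesis covered twice can at best tie with $K$ under equal multiplicities. Small additive changes are then enough to break these ties.

> **Procedure Attempt($Y,\mu$)**
>
> Let $\Gamma=9(t+1)^2$ and $\delta=1/20$. Draw independent sets $Z_1,\dots,Z_\Gamma$, each keeping every element of $Y$ independently with probability $t/(t+1)$.
>
> Use the following copies of Cover:
> - Main $=$ Cover($Y$);
> - Avoid$_e$ $=$ Cover($Y\setminus\{e\}$), for each $e$ drawn by Main;
> - Stage$_j$ $=$ Cover($Z_j$), for $j=1,\dots,\Gamma$.
>
> Let $P$ be the set of examples drawn so far by these copies. Initially no example is marked.
>
> In stage $j$, the *level* $\ell(e)$ is $2\Gamma+1$ if $e$ is marked. For unmarked $e$, it is $j+1$ if Stage$_j$ has drawn $e$, it is $j$ for the rest of $P$, and it is $0$ outside $P$. Before each round, send $\mu$ copies of $e$ for each unit by which $\ell(e)$ has risen.
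>
> Start in stage 1 and finish when stage $\Gamma$ ends. On receiving a bad hypothesis $h$, apply the first rule that fits:
> 1. If the draws of Main do not cover $h$, call Main with $h$. If it halts, end the attempt.
> 2. If $wrong(h)\cap P=\{e\}$ and $e$ is unmarked, call Avoid$_e$ with $h$. If it halts, mark $e$.
> 3. If the draws of Stage$_j$ do not cover $h$, call Stage$_j$ with $h$. If it halts, end the stage.
> 4. Otherwise, end the stage.

Figure 2: An attempt that tolerates two errors of the optimal hypothesis

The procedure is well defined. Levels never decrease, and in rule 2 the example $e$ was drawn by Main because rule 1 did not apply. Every round makes a call or ends a stage, so the attempt terminates. Moreover, $|P|\le Q+Q^2+\Gamma Q$, and each example is sent at most $(2\Gamma+1)\mu$ times.

**Lemma 6.** *Suppose $T\subseteq Y$ and $|K\cap Y|\le2$. Suppose also that, in total, fewer than $\mu$ copies of elements of $K$ were sent earlier. Then* Attempt($Y,\mu$) *succeeds with probability at least $3/4$.*

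*Proof.* A returned hypothesis $h$ makes at least $\mu\,\ell(wrong(h))$ errors on the sample. The optimal hypothesis with error set $K$ makes fewer than $\mu(\ell(K)+1)$. Levels are integers, so
$$\ell(wrong(h))\le\ell(K).\tag{4}$$

Call stage $j$ *lucky* if $T\subseteq Z_j$ and $K\cap Z_j=\emptyset$. Each stage is lucky with probability at least
$$\left(\frac t{t+1}\right)^t\frac1{(t+1)^2}\ \ge\ \frac1{3(t+1)^2}.$$
So no stage is lucky with probability at most $\exp(-3)<1/20$. Fix the sets $Z_1,\dots,Z_\Gamma$, and let $j$ be the first lucky stage.

Each copy of Cover is called only with hypotheses that its own draws do not cover. For Avoid$_e$, this holds because its draws lie in $P\setminus\{e\}$. Lemma 2 therefore applies to Main, to Stage$_j$, and to the at most two copies Avoid$_e$ with $e\in K$. With probability at least $1-4\delta=4/5$, none of them halts.

Suppose that none of them halts and yet the attempt fails. Then no element of $K$ is ever marked, and stage $j$ is reached and ends by rule 4 on some hypothesis $h$. At that moment $\ell(K)\le2j$. There are two cases.

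*Case 1.* $wrong(h)$ contains a marked example. Then $\ell(wrong(h))\ge2\Gamma+1>2j$.

*Case 2.* $wrong(h)$ contains no marked example. Since rules 1 and 2 did not apply, it contains at least two elements of $P$. Since rule 3 did not apply, one of them has level $j+1$. So $\ell(wrong(h))\ge2j+1$.

Both cases contradict (4). The failure probability is thus at most $1/20+1/5=1/4$. □

*Proof of Theorem 4(b).* For $k\le2$, run Attempt($\mathcal X,1$). It sends at most
$$(2\Gamma+1)(Q+Q^2+\Gamma Q)=O(t^5)(\log m\log n)^2$$
examples, and Lemma 6 applies.

For $k\ge3$, make $\nu=\big\lceil2B\sqrt{8k}/\binom{t+2}{2}\big\rceil=O(\sqrt k\,B/t^2)$ attempts. Attempt $i$ uses an independent set $Y$ from Lemma 3 with $j=2$, and multiplicity $\mu_i=(1+k(2\Gamma+1))^{i-1}$. The number of copies of elements of $K$ sent before attempt $i$ is at most
$$k(2\Gamma+1)\sum_{i'<i}\mu_{i'}=\mu_i-1.$$
By Lemmas 3 and 6, the success probability is at least $\frac34(1-\exp(-2))>\frac12$. The total cost is $O(t^5)(\log m\log n)^2\sum_i\mu_i=(kt)^{O(\nu)}(\log m\log n)^2$. □

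## 4 The Random Learner Model

We return to the basic protocol and show that the threshold does not depend on unfavourable tie-breaking. A *random Learner* answers each sample with a batch of independent, uniformly random minimum-error hypotheses. The Teacher chooses the batch size and succeeds if any returned hypothesis is optimal. This extends the model of [4, Section 3.2] to the non-realizable case.

**Theorem 5.** *Fix an integer $c\ge1$, and let $t,k\ge1$ and $m\ge\max\{4(t+k),8c\}$. Consider a Teacher in the basic protocol that sends at most $m/2$ examples and requests at most $r$ hypotheses in total from a random Learner. On some binary $(t,k)$-class with $n\le2^{t+k}m^{2c}$, it succeeds with probability at most $1/B+O_c(kr/m^c)$.*

*Proof.* Split $\mathcal X$ into $U$ and $V$ as before, and let $K$ be a uniformly random $k$-subset of $U$. The class consists of $K$ and of two kinds of hypotheses $A\cup J$, with $A\subseteq U$ and $J\subseteq V$:

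- *small* ones, with $|A|=k$, $A\ne K$ and $|J|=c$;
- *large* ones, with $|A|>k$ and $|J|=2c$.

The set $U\setminus K$ covers all of these, so this is a $(t,k)$-class. Its size does not depend on $K$. For a sample $S$, let $R=U\setminus S$, $s=|R|$ and $M=|V\setminus S|\ge m/4$.

While $s>k$, the minimizers are the hypotheses disjoint from $S$. The large ones form a set that does not depend on $K$, of size at least $\binom s{k+1}\binom M{2c}$. The number of other minimizers is at most
$$\binom sk\binom Mc\le(k+1)\binom s{k+1}\binom Mc.$$
So each draw is large except with probability $O_c(k/m^c)$.

We can therefore couple the interaction with one in which only large minimizers are drawn, up to the first sample with $s\le k$. The coupling fails with probability $O_c(kr/m^c)$. In the coupled interaction that sample is independent of $K$, so it has $R=K$ with probability at most $1/B$.

If it has $R\ne K$, then from that point on some $k$-set $A\ne K$ always contains $R$. Every hypothesis makes at least $k-s$ errors on $S$. The $\binom Mc$ small hypotheses $A\cup J$ with $J\cap S=\emptyset$ make exactly $k-s$. So each further draw equals $K$ with probability at most $1/\binom Mc=O_c(m^{-c})$.

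Adding these probabilities and fixing the worst $K$ proves the theorem. □

## Appendix

## A Proof of Lemma 4

Pick each $k$-subset of $U$ independently with probability
$$\rho=\frac D{4k^2t^2}\le\frac1{4(kt)^{3/2}}.$$
Discard a picked set $K$ if any of the following events occurs. The probabilities are conditional on $K$ being picked.

1. *Another picked set meets $K$ in $k-1$ elements.* This has probability at most $kt\rho\le1/4$.

2. *Some $(k-2)$-subset of $K$ lies in at least $D$ other picked sets.* Each such subset lies in $\binom{t+2}2-1\le2t^2$ other $k$-sets. By Markov's inequality and a union bound, the probability is at most $\binom k2\cdot2t^2\rho/D\le1/4$.

3. *There are distinct $a,b,c\in K$ and $u,v,v'\in U\setminus K$, with $v\ne u$ and $v'\ne u$, such that $K-a-b+u+v$ and $K-a-c+u+v'$ are both picked.* These two sets differ from each other and from $K$, so the probability is at most $k^3t^3\rho^2\le1/16$.

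The expected number of surviving sets is at least $\frac7{16}\rho B\ge DB/(12k^2t^2)$. Let $\mathcal C$ be the family of survivors in an outcome that has at least this many.

Property (i) holds because a $(k-2)$-set lying in $D+1$ survivors would trigger event 2 for each of them.

For property (ii), suppose that neither $K-a-b+u$ nor $K-a-c+u$ is free. Both have size $k-1$, so they lie in codewords $K-a-b+u+v$ and $K-a-c+u+v'$, respectively. Event 1 did not occur for $K$, so $v,v'\notin K$. Then event 3 occurred for $K$, a contradiction. □
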